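\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{Continuity of Nash equilibria in the time step:\\ an information criterion for stochastic differential games}
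\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the approximate Nash equilibria of a discretized stochastic differential game converge to those of the game itself. The players control the drift of a nondegenerate diffusion and observe its past, but not each other's actions. Consider a locally consistent scheme whose rate of information about the actions converges uniformly to a finite continuous limit. We prove that it recovers the set of equilibrium outcomes for all payoffs if, and only if, this limit attains the Cram\'er--Rao bound. For schemes with asymptotically Gaussian log-likelihood ratios we also identify the limit set. It is the set of equilibrium outcomes of the same game with an additional public signal. The Euler--Maruyama and central difference schemes satisfy the criterion. The explicit upwind scheme violates it whenever the absolute value of a drift component depends on the actions. In a discounted example with a unique equilibrium and patient players, the upwind scheme has exact equilibria with nearly full cooperation on every sufficiently fine grid.
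\end{abstract}

\section{Introduction}\label{Sec:Intro}
Stochastic differential games are posed in continuous time, but they are usually solved on a grid. The time step is then a parameter of the game, and one would like the set of Nash equilibria to be continuous in it. Exact equilibria are generally not continuous in a parameter. Feinstein~\cite{F} showed that continuity is restored by passing to $\epsilon$-equilibria and sending $\epsilon$ to zero last (see also \cite{FL86}), and he suggested the vanishing time step as an application. His theorem needs payoffs that are continuous in the parameter uniformly over deviations. For closed-loop strategies this is a real restriction, because a strategy can respond to features of a discrete path that leave no trace in its limit.

For the value of a control problem or a zero-sum game, it is well understood that a monotone scheme need only match the drift and the covariance \cite{KD,BS}. We show that this principle fails for the equilibrium set of a nonzero-sum game, and we find the condition that replaces it. Throughout, finitely many players control the drift of a nondegenerate diffusion, and strategies are functions of past states. An \emph{outcome} is the joint law of states and actions. We assume no Isaacs condition, no convexity, and neither existence nor uniqueness of exact equilibria. There are three main results.

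\begin{enumerate}
\item \emph{A necessary and sufficient condition} (Theorem~\ref{Thm:Criterion}). Each step of a scheme carries statistical information about the actions. Suppose that the scheme is locally consistent and that its information per unit of time converges uniformly to a finite continuous limit. Then the double limit of \cite{F} gives the correct set of outcomes for all payoffs exactly when this rate equals that of the diffusion.
\item \emph{The limit game} (Theorem~\ref{Thm:Limit}). For schemes with asymptotically Gaussian log-likelihood ratios, which we call regular, the double limit always exists. It is the set of equilibrium outcomes of a game in which the players see an additional Brownian signal with an explicit drift $\nu$. This is displayed in Figure~\ref{Fig:Summary}. Convergence also holds at each fixed $\epsilon>0$ for which that game has an $\epsilon$-equilibrium.
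\item \emph{The standard schemes} (Corollary~\ref{Cor:Schemes} and Proposition~\ref{Prop:Example}). Euler--Maruyama and central differences give the correct limit. The explicit upwind scheme does not, unless the absolute value of each drift component is uncontrolled. In a discounted example it turns a game with a unique equilibrium into one that satisfies a folk theorem.
\end{enumerate}

\begin{figure}[t]
\centering
$\boxed{h\ \subseteq\ h[\nu]\ =\ \lim_{\epsilon\searrow0}\liminf_{n\to\infty}h_n^\epsilon\ =\ \lim_{\epsilon\searrow0}\limsup_{n\to\infty}h_n^\epsilon}$
\caption{Equilibrium outcomes of the differential game ($h$), of the game with the additional signal ($h[\nu]$), and $\epsilon$-equilibrium outcomes of a regular scheme with $n$ steps ($h_n^\epsilon$).}
\label{Fig:Summary}
\end{figure}

The closest work in numerical analysis is that of Kushner~\cite{K07}, who relates approximate equilibria of certain Markov chains to those of a two player diffusion game with separated controls. Staudigl and Steg~\cite{StSt} construct a particular consistent approximation of the repeated games of Sannikov~\cite{S07}. The insight that a frequent-action limit depends on likelihood ratios, and not only on the weak limit of the signal, comes from economic theory \cite{AMP}. Fudenberg and Levine~\cite{FL07,FL09} establish it for a repeated game between a long-run player and short-run players. Sadzik and Stacchetti~\cite{SaSt} show that the variance of the likelihood ratio governs the limit of a principal--agent problem. Our results concern the whole equilibrium set of a game with any finite number of long-run players and a controlled state, and they include a converse. The payoffs of the outcomes in $h$ form the set value of Feinstein, Rudloff and Zhang~\cite{FRZ}. As in that work and in \cite{QZ}, we measure the gain from deviating with a backward equation. We do not need the continuity of the set-valued Hamiltonian assumed in \cite{QZ}.

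Section~\ref{Sec:Motivation} presents the example. Section~\ref{Sec:Setting} introduces the general model, Section~\ref{Sec:Limit} identifies the limit game, Section~\ref{Sec:Criterion} proves the criterion, and Section~\ref{Sec:Schemes} applies it. The standard probabilistic results that we use are stated in Appendix~\ref{Sec:Background}.

\section{Motivating example}\label{Sec:Motivation}
Two players decide at each instant whether to work ($a_i=1$) or shirk ($a_i=0$). They observe only the scalar state
\[dX_t=b(\alpha_t)\,dt+dB_t,\qquad b(a):=a_1+2a_2-2.\]
Player $i$ maximizes $\E\int_0^\infty re^{-rt}u_i(\alpha_t)\,dt$, where $u$ is the following prisoner's dilemma:
\[
\begin{array}{c|cccc}
a&(1,1)&(0,1)&(1,0)&(0,0)\\ \hline
u(a)&(1,1)&(2,-3)&(-3,2)&(0,0)\\
(b(a),|b(a)|)&(1,1)&(0,0)&(-1,1)&(-2,2)
\end{array}
\]
Fix $\lambda\in(0,1)$. In the \emph{upwind game} with time step $\Delta$ and mesh $\kappa=\sqrt{\Delta/\lambda}$, actions are held for one step at a time. The state moves by $\pm\kappa$ with probabilities $\lambda(\frac12+\kappa b^\pm(a))$ and otherwise stays put. Its increment $y$ satisfies
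\begin{equation}\label{Eq:Count}
\E_a y=\Delta b(a),\qquad \E_a|y|=\lambda\kappa+\Delta|b(a)|.
\end{equation}
The last term is the numerical viscosity of the scheme. It has no effect on the limiting dynamics, but players can detect it by counting the moves of the chain.

\begin{proposition}\label{Prop:Example}
\begin{enumerate}
\item For every $r>0$, the only Nash equilibrium of the differential game is for both players to shirk at almost all times. For fixed $r$, the payoffs of its $\epsilon$-equilibria are $O(\epsilon)$.
\item Let $K$ be a closed disc in the interior of $\conv u(\{0,1\}^2)\cap\R^2_+$. There is $r_0>0$ such that, for each $r<r_0$ and all sufficiently small $\Delta$, every point of $K$ is the payoff of an exact Nash equilibrium of the upwind game.
\end{enumerate}
\end{proposition}
The first part rests on the obstruction to collusion found in \cite{SS07}. The second uses the tangential transfers of \cite{FLM}.
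\begin{proof}
(1) Let $\alpha$ be an $\epsilon$-equilibrium, and let $\cY^i_t\in[0,2]$ be the continuation value of a best response of player $i$. Theorem~\ref{Thm:BSDE}, applied on bounded intervals, gives
\[d\cY^i=r(\cY^i-u_i(\alpha)-k_i)\,dt+rZ_i\,dB,\qquad k_i:=\max_c\,(u_i+Z_ib)(c,\alpha_{-i})-(u_i+Z_ib)(\alpha),\]
and $\E\int_0^\infty re^{-rt}k_i\,dt\le\epsilon$. Let $S,Z,k$ be the sums of $\cY^i,Z_i,k_i$ over the two players. When $\alpha=(1,1)$ we have $k_1\ge1-Z_1$ and $k_2\ge1-2Z_2$, so either $k\ge\frac12$ or $Z\ge1$. At the other profiles $u_1+u_2\le0$. Hence $u_1+u_2\le2Z^2+4k$ at all times.

Put $F(s):=e^{4s/r}-1$, so that $rF''=4F'$ and $sF'(s)\ge F(s)$. By It\^o's formula the drift of $e^{-rt}F(S_t)$ is at least $-5F'(4)re^{-rt}k_t$. Therefore $F(S_0)\le10F'(4)\epsilon$, which gives the bound on payoffs. For an exact equilibrium, $\cY^1_0=\cY^2_0=0$. A player who always shirks earns $2$ whenever the other works, and all profiles induce equivalent laws on bounded intervals. So neither player works. Permanent shirking is clearly an equilibrium.

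(2) Let $\gamma_i(a)$ and $d_i(a)$ be the changes in $u_i$ and in $(b,|b|)$ when player $i$ switches action at $a$. We claim that there are $c,C>0$ such that each unit vector $N$ admits a profile $a$ and a matrix $Z$, with rows $Z_1,Z_2\in\R^2$, satisfying
\begin{equation}\label{Eq:Tangent}
|Z|\le C,\qquad N^\top Z=0,\qquad \gamma_i(a)+Z_i\cdot d_i(a)\le0,\qquad N\cdot u(a)\ge\max_{w\in K}N\cdot w+c.
\end{equation}
For $N$ near $-e_1$ or $-e_2$, take $a=(0,0)$ and $Z=0$. Near $e_1$ take $a=(0,1)$, and near $e_2$ take $a=(1,0)$. Elsewhere take a maximizer of $N\cdot u$, which is never $(0,0)$. The table shows that $d_1(a)$ and $d_2(a)$ are linearly independent for $a\ne(0,0)$. Let $\tau:=(-N_2,N_1)$ and $Z:=\tau z^\top$, where $z\cdot d_i=-\gamma_i/\tau_i$ if $i$ works and $z\cdot d_i=0$ if $i$ shirks. In each case $\tau_i$ is bounded away from zero for the players who work. This proves the claim.

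Let $K$ have center $w_0$ and radius $\rho$, and put $\delta:=e^{-r\Delta}$ and $\beta:=(1-\delta)/\delta$. At a promised payoff $w\in K$ with $|w-w_0|\ge\rho/2$, use the pair $(a,Z)$ for $N=(w-w_0)/|w-w_0|$. At other $w\in K$ use $a=(0,0)$ and $Z=0$. After the increment $y$, promise
\[w':=w+\beta(w-u(a))+\frac{\beta}{\Delta}Z\big[(y,|y|)-\E_a(y,|y|)\big]^\top.\]
Then $w=(1-\delta)u(a)+\delta\E_aw'$. By \eqref{Eq:Count} and \eqref{Eq:Tangent}, no one-step deviation is profitable. For small $\Delta$ we have $\beta\le2r\Delta$, so in the first case
\[|w'-w_0|^2\le|w-w_0|^2-c\rho\beta+C'\beta(\beta+r/\lambda),\]
with $C'$ independent of $r$ and $\Delta$. In the second case $w'=(1+\beta)w$. Thus $w'\in K$ when $r$ and $\Delta$ are small. The promises stay bounded, so they are the true continuation payoffs, and the one-step deviation principle applies.
\end{proof}

The diffusion does not reveal \emph{which} player has shirked. The upwind chain does, with a precision that survives the limit. We now show that this is the general mechanism.

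\section{Continuity of the equilibrium set in the time step}\label{Sec:Main}

\subsection{Setting and notation}\label{Sec:Setting}
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{Ass:Game}
The set $I$ of players is finite, with $|I|\ge2$. Each action set $A_i$ is a compact metric space with at least two points, and $A:=\prod_iA_i$. The horizon $T<\infty$ and the initial state $x_0\in\R^d$ are fixed. The drift $b(t,x,a)\in\R^d$ is bounded and uniformly continuous. The volatility $\sigma(t,x)\in\R^{d\times d}$ is bounded and Lipschitz, with bounded inverse. \textbf{Payoffs} consist of bounded uniformly continuous functions $f_i(t,x,a)$ and bounded continuous functions $g_i:C([0,T];\R^d)\to\R$.
\end{assumption}

Write $\theta:=\sigma^{-1}b$. A \emph{leak} is a bounded uniformly continuous function $\nu(t,x,a)\in\R^{m-d}$, where $m\ge d$. Set $\mu:=(\theta,\nu)\in\R^m$. A prime on an $\R^m$-valued noise denotes its first $d$ coordinates. We often omit the arguments $(t,x)$.

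The \emph{game with leak $\nu$} is defined in the weak formulation. Under $\PP$, let $Y$ be a Brownian motion in $\R^m$ and let $X=x_0+\int\sigma(t,X)\,dY'$. A strategy of player $i$ is an $A_i$-valued process that is predictable for the filtration of $Y$. A profile $\alpha$ induces the measure $\PP^\alpha$ with density $\cE(\int\mu(t,X,\alpha)\cdot dY)_T$, where $\cE$ is the stochastic exponential. Under $\PP^\alpha$ the state has drift $b$, and the players also observe a signal with drift $\nu$ and independent Brownian noise. The case $m=d$, in which they observe only $X$, is the \emph{differential game}.

The \emph{outcome} of $\alpha$ is the $\PP^\alpha$-law of the pair $(X,\,dt\,\delta_{\alpha_t}(da))$. Paths carry the uniform topology and measures carry the weak topology. The payoff and the best response value of player $i$ are
\[U_i(\alpha):=\E^\alpha\Big[g_i(X)+\int_0^Tf_i(t,X_t,\alpha_t)\,dt\Big],\qquad V_i(\alpha):=\sup_\gamma U_i(\gamma,\alpha_{-i}).\]
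The vector $U$ is a continuous affine function of the outcome $o$, and we also write $U(o)$. Let $h^\epsilon[\nu]$ be the set of outcomes of profiles with $V_i<U_i+\epsilon$ for all $i$, and let
\[h[\nu]:=\bigcap_{\epsilon>0}\cl h^\epsilon[\nu]\]
be the set of \emph{equilibrium outcomes}. For the differential game we write $h^\epsilon$ and $h$. The outcomes of all profiles form a tight family, so $U(h)$ is the set value of \cite{FRZ}.

A \emph{scheme} is a sequence of Borel kernels $p_n(t,x,a;dy)$ on $\R^d$. Put $\Delta:=T/n$ and $t_k:=k\Delta$. In the $n$th game the actions $\alpha_k$ are Borel functions of the states $X_0=x_0,\dots,X_k$, and $X_{k+1}-X_k$ has conditional law $p_n(t_k,X_k,\alpha_k)$. States are interpolated linearly and actions are held constant between steps. This defines outcomes, payoffs $U^n$, values $V^n$ and sets $h_n^\epsilon$ as above. We write $\E_a$ for integration against $p_n(t,x,a)$. All $o(\cdot)$ terms are uniform in $(t,x,a)$. Limits of sets in $n$ are Kuratowski limits, and $\lim_{\epsilon\searrow0}$ is the intersection over $\epsilon>0$.

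\begin{definition}\label{Defn:Faithful}
A scheme is \textbf{locally consistent} if
\[\E_ay=\Delta b+o(\Delta),\qquad\E_ayy^\top=\Delta\sigma\sigma^\top+o(\Delta),\qquad\E_a[|y|^2;|y|>\rho]=o(\Delta)\quad\forall\rho>0.\]
It is \textbf{faithful} if, for all payoffs,
\[h=\lim_{\epsilon\searrow0}\liminf_{n\to\infty}h_n^\epsilon=\lim_{\epsilon\searrow0}\limsup_{n\to\infty}h_n^\epsilon.\]
\end{definition}

The next definition is a form of Le Cam's differentiability in quadratic mean \cite{LC}. Square roots and ratios of measures refer to densities with respect to any dominating measure.

\begin{definition}\label{Defn:Regular}
A scheme is \textbf{regular with leak $\nu$} if there are Borel probability kernels $\pi=\pi_n(t,x;dy)$ and Borel statistics $\eta=\eta_n(t,x,y)\in\R^m$ such that
\begin{gather}
\sup|\eta|\to0,\qquad\E_\pi\eta=0,\qquad\E_\pi\eta\eta^\top=\Delta\,\Id+o(\Delta),\label{Eq:R1}\\
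\E_\pi y=o(\Delta),\qquad\E_\pi|y-\sigma\eta'|^2=o(\Delta),\label{Eq:R2}\\
\int\Big(\sqrt{p_n(a)}-\big(1+\tfrac12\mu(a)\cdot\eta\big)\sqrt\pi\Big)^2=o(\Delta).\label{Eq:R3}
\end{gather}
\end{definition}

\subsection{The limit game}\label{Sec:Limit}
In this section we fix payoffs and a regular scheme with leak $\nu$. We study all profiles at once, through the sets
\[\Gamma_n:=\{(o,v)\mid o\text{ is the outcome of some }\alpha\text{ with }V^n(\alpha)\le v\in\R^I\}.\]
Let $\Gamma$ be the corresponding set for the game with leak $\nu$.

By \eqref{Eq:R1} and \eqref{Eq:R3}, the squared Hellinger distance between $p_n(a)$ and $(1+\mu(a)\cdot\eta)\pi$ is $o(\Delta)$. By Lemma~\ref{Lemma:Hellinger}, exchanging these kernels changes the law of the chain by $o(1)$ in total variation, uniformly over profiles. The upper and lower limits of $\Gamma_n$ are unaffected. So in Lemmas~\ref{Lemma:Upper} and~\ref{Lemma:Lower} we assume that $p_n(a)=(1+\mu(a)\cdot\eta)\pi$. Let $\PP_n$ be the law of the chain with kernel $\pi$, and put $\eta_{k+1}:=\eta_n(t_k,X_k,X_{k+1}-X_k)$. The law under a profile $\alpha$ then has $\PP_n$-density
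\begin{equation}\label{Eq:Density}
\prod_{k<n}\big(1+\mu(t_k,X_k,\alpha_k)\cdot\eta_{k+1}\big).
\end{equation}
These densities are bounded in $L^2$, uniformly in $n$ and $\alpha$, and Lemma~\ref{Lemma:Weak} applies under $\PP_n$.

Discrete profiles may oscillate quickly. To describe their limits we use a finite version of relaxed controls \cite{EM}; correlated strategies play a similar role in \cite{StSt}.

\begin{definition}
A \textbf{weighted profile} consists of a finite family $(a^\ell)_{\ell\in L}$ in $A$, a filtered probability space satisfying the usual conditions and carrying a Brownian motion $W=(W^\ell)_{\ell\in L}$ in $(\R^m)^L$, and a predictable process $q=(q^\ell)_{\ell\in L}$ of probability vectors. Its state solves
\[dX=\sigma(t,X)\sum_\ell\sqrt{q^\ell}\,d(W^\ell)',\qquad X_0=x_0.\]
Its outcome is the law of $(X,\,dt\sum_\ell q^\ell_t\delta_{a^\ell})$ under the density $\cE(\sum_\ell\int\sqrt{q^\ell}\mu(t,X,a^\ell)\cdot dW^\ell)_T$.
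\end{definition}

A deviation of player $i$ from a weighted profile is a predictable process $\gamma=(\gamma^\ell)$ with values in $A_i^L$. It replaces $a^\ell$ by $(\gamma^\ell_t,a^\ell_{-i})$ in the density and in the running payoff. Let $V_i$ be the supremum of the resulting payoffs, and set
\[H_i(t,x,q,z):=\sum_\ell\max_{c\in A_i}\Big\{q^\ell f_i(t,x,c,a^\ell_{-i})+\sqrt{q^\ell}\,z^\ell\cdot\mu(t,x,c,a^\ell_{-i})\Big\}.\]
By Theorem~\ref{Thm:BSDE} there are a square integrable $Z_i$ and a square integrable martingale $M^i$, of mean zero and orthogonal to $W$, with
\begin{equation}\label{Eq:Certificate}
g_i(X)+\int_0^TH_i(t,X,q,Z_i)\,dt-\int_0^TZ_i\cdot dW-M^i_T=V_i.
\end{equation}
Here $M_0^i$ may be random. Let $\cW$ be the set of pairs $(o,v)$ such that $o$ is the outcome of a weighted profile with $V\le v$. This set is convex. Indeed, two weighted profiles can be given a common set $L$ by adding labels of weight zero, and a coin revealed at time $0$ can then select one of them.

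\begin{lemma}\label{Lemma:Upper}
$\limsup_n\Gamma_n\subseteq\cl\cW$ and $\Gamma\subseteq\cl\cW$.
\end{lemma}
\begin{proof}
Round the actions of a profile to finite nets of the sets $A_i$. By Lemma~\ref{Lemma:Hellinger} and the uniform continuity of $\mu$ and $f$, this changes the outcome, and the payoff of every deviation, by an amount that vanishes with the mesh of the nets, uniformly in large $n$. It therefore suffices to consider profiles $\alpha^n$ with values in a fixed finite set $\{a^\ell\}_{\ell\in L}$.

Define labels by $\alpha^n_k=a^{\ell_k}$. Along a subsequence, the processes of Lemma~\ref{Lemma:Weak} converge in law to some $(X,B,\Lambda)$. Adjoin an independent Brownian motion $\widetilde W$ and use the augmented filtration of $(X,B,\Lambda,\widetilde W)$. Let $q$ be a predictable density of $\Lambda$. By L\'evy's theorem,
\[W^\ell:=\int\one_{\{q^\ell>0\}}(q^\ell)^{-1/2}\,dB^\ell+\int\one_{\{q^\ell=0\}}\,d\widetilde W^\ell\]
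defines a Brownian motion, and $dB^\ell=\sqrt{q^\ell}\,dW^\ell$. We have obtained a weighted profile. The densities \eqref{Eq:Density} converge jointly to its density and are uniformly integrable, so the outcomes converge to its outcome.

It remains to show that $V_i\le\liminf_nV_i^n(\alpha^n)$ along the subsequence. The payoff of a deviation $\gamma$ is continuous under convergence in $dt\otimes d\PP$-measure. So we may take $\gamma$ to be a step process on a deterministic grid, with finitely many values, where each value is selected by a continuity set for the law of the earlier path of $(X,B,\Lambda,\widetilde W)$.

In the $n$th game, evaluate this rule on $(X^n,B^n,\Lambda^n,\widetilde W)$, and let player $i$ use $\gamma^{\ell_k}_{t_k}$ at step $k$. The label $\ell_k$ and the processes $B^n,\Lambda^n$ are functions of past states. Hence this is an admissible deviation for each fixed path of $\widetilde W$, and its average payoff is at most $V_i^n(\alpha^n)$. By Lemma~\ref{Lemma:Weak} and uniform integrability, that average converges to the payoff of $\gamma$. This proves the first inclusion.

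For the second, rounding is justified by Girsanov's theorem and Pinsker's inequality. The same construction then applies directly to $B^\ell:=\int\one_{\{\alpha=a^\ell\}}\,dY$.
\end{proof}

For the reverse inclusion we must bound \emph{all} deviations in the discrete game, including those that use its fine structure. The identity \eqref{Eq:Certificate} does this, and it only has to hold approximately.

\begin{lemma}\label{Lemma:Lower}
$\cW\subseteq\liminf_n\Gamma_n$ and $\cW\subseteq\cl\Gamma$.
\end{lemma}
\begin{proof}
Fix a weighted profile with outcome $o$ and values $V$. For any weights $q$ with associated state $X$, integrands $Z=(Z_i)$ and random vector $N=(N^i)$, define the \emph{error}
\[\max_i\Big\|g_i(X)+\int_0^TH_i(t,X,q,Z_i)\,dt-\int_0^TZ_i\cdot dW-N^i-V_i\Big\|_{L^2}.\]
It vanishes for the triple $(q,Z,M_T)$ in \eqref{Eq:Certificate}. Both the outcome and the error are continuous under $L^2$ convergence of $(q,Z,N)$. This follows from the stability of Lipschitz stochastic differential equations, dominated convergence, and the bound
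\[|H_i(t,x,q,z)-H_i(t,\bar x,\bar q,\bar z)|\le C|z-\bar z|+(1+|z|)\,\omega(|x-\bar x|+|q-\bar q|),\]
where $\omega$ is a bounded modulus of continuity.

\emph{Step 1: removing the orthogonal martingale.} Approximate $(q,Z)$ by a bounded step process, equal to an $\cF_{s_j}$-measurable $(q_j,Z_j)$ on $(s_j,s_{j+1}]$, where $0=s_0<\dots<s_{K+1}=T$. By \eqref{Eq:Certificate}, $M_T$ is $\cF_{T-}$-measurable. After refining the grid we may thus replace $M_T$ by $M_{s_K}=\sum_{j\le K}N_j$, where $N_0:=M_0$ and $N_j:=M_{s_j}-M_{s_{j-1}}$. Put $\zeta_j:=(q_j,Z_j,N_j)$.

For $j\ge1$, a bounded function of $\cF_{s_{j-1}}$ and $W_{[0,s_j]}$ is the sum of an $\cF_{s_{j-1}}$-measurable variable and a stochastic integral against $W$ over $[s_{j-1},s_j]$. Since $M$ is orthogonal to $W$ and has mean zero,
\begin{equation}\label{Eq:Centered}
\E[N_j\mid W_{[0,s_j]},\zeta_0,\dots,\zeta_{j-1}]=0,\qquad 0\le j\le K.
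\end{equation}
The increments of $W$ after $s_j$ are independent of $\cF_{s_j}$. So the joint law of $(W,\zeta)$ is reproduced by a recursion
\[\zeta_j=\Phi_j(W_{[0,s_j]},\zeta_0,\dots,\zeta_{j-1},G_j),\]
where the $\Phi_j$ are Borel and the $G_j$ are standard normal variables, independent of each other and of $W$.

Delay $(q,Z)$ by a small time $\tau$, using constant values on $[0,\tau]$. Add a label $0$ with an arbitrary action profile and weight zero. Take $G_j$ to be the normalized increment over $[s_j,s_j+\tau]$ of one coordinate of $W^0$. The delayed processes are predictable for the Brownian filtration. By \eqref{Eq:Centered} and martingale representation, $\sum_jN_j=\int_0^TZ^0\,dW^0$ for some square integrable $Z^0$. This integrand does not enter $H_i$, because $q^0=0$. We have thus reduced to a Brownian filtration and $N=0$.

One more $L^2$ approximation now gives the following. For each $\delta>0$ there is a triple $(q,Z,0)$ with error at most $\delta$ and outcome within $\delta$ of $o$, such that $q$ and $Z$ are step processes, their values are bounded continuous functions of finitely many earlier values of $W$, and all weights are bounded away from zero.

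\emph{Step 2: implementation.} In the $n$th game we define a process $W^n$ and labels $\ell_k$ recursively. Let $(q_k,Z_k)$ now denote the value of $(q,Z)$ at time $t_k$, evaluated on $W^n$. Let $\ell_k$ be the first label that maximizes the deficit
\[\sum_{j\le k}q_j^\ell-\#\{j<k\mid\ell_j=\ell\}.\]
Play $\alpha^n_k:=a^{\ell_k}$, and set
\[W^{n,\ell}_{k+1}-W^{n,\ell}_k:=\one_{\{\ell_k=\ell\}}(q_k^\ell)^{-1/2}\eta_{k+1}.\]
All of these are functions of past states. After each step the deficits sum to zero and exceed $-1$, so they are bounded by $|L|$. Hence in every limit given by Lemma~\ref{Lemma:Weak} we have $\Lambda=\int q\,dt$, and the limit $W$ of $W^n$ is a Brownian motion. The equation for $X$ has a unique solution. The outcomes of $\alpha^n$ therefore converge to the outcome of the weights $q$.

Define the following function of the state path:
\[R_n:=g_i(X^n)+\sum_k\Delta\max_{c\in A_i}\Big(f_i+(q_k^{\ell_k})^{-1/2}Z_{i,k}^{\ell_k}\cdot\mu\Big)(t_k,X_k,c,a^{\ell_k}_{-i})-\sum_kZ_{i,k}\cdot(W^n_{k+1}-W^n_k).\]
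Under any deviation $\gamma$ of player $i$, the conditional mean of $\eta_{k+1}$ is $\Delta\mu(t_k,X_k,\gamma_k,a^{\ell_k}_{-i})+o(\Delta)$. So the payoff of $\gamma$ is at most the expectation of $R_n$ under $(\gamma,\alpha^n_{-i})$, up to a uniform $o(1)$. By the Cauchy--Schwarz inequality and the $L^2$ bound on \eqref{Eq:Density},
\[V^n_i(\alpha^n)\le V_i+C\|R_n-V_i\|_{L^2(\PP_n)}+o(1),\]
where $C$ depends only on $\sup|\mu|$ and $T$. Under $\PP_n$ the variables $R_n$ are bounded in $L^4$ and converge in law to $g_i(X)+\int H_i\,dt-\int Z_i\cdot dW$. Thus $\limsup_nV_i^n(\alpha^n)\le V_i+C\delta$. Since $\delta$ is arbitrary and lower limits are closed, the first inclusion follows.

For the second, use the same piecewise constant profiles in the game with leak $\nu$, with $\eta_{k+1}:=Y_{t_{k+1}}-Y_{t_k}$. Lemma~\ref{Lemma:Weak} covers these increments. A deviation may now vary within a step, but the maximum in $R_n$ bounds its contribution at each instant, up to the moduli of continuity of $f_i$ and $\mu$. The argument is otherwise unchanged.
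\end{proof}

\begin{theorem}\label{Thm:Limit}
Let the scheme be regular with leak $\nu$. Then, for all payoffs,
\[h\subseteq h[\nu]=\lim_{\epsilon\searrow0}\liminf_{n\to\infty}h_n^\epsilon=\lim_{\epsilon\searrow0}\limsup_{n\to\infty}h_n^\epsilon.\]
Moreover, $\lim_{n\to\infty}h_n^\epsilon=\cl h^\epsilon[\nu]$ for every $\epsilon>0$ with $h^\epsilon[\nu]\ne\emptyset$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{Lemma:Upper} and~\ref{Lemma:Lower}, $\lim_n\Gamma_n=\cl\Gamma=\cl\cW$, and this set is convex. Suppose that $(o,v)\in\cl\Gamma$ and $v<U(o)+\epsilon$ in every coordinate. Since $U$ is continuous, $o$ then lies in both $\cl h^\epsilon[\nu]$ and $\liminf_nh_n^\epsilon$. Conversely, $o\in\limsup_nh_n^\epsilon$ implies $(o,U(o)+\epsilon)\in\cl\Gamma$. Hence
\[\cl h^\epsilon[\nu]\subseteq\liminf_nh_n^\epsilon\subseteq\limsup_nh_n^\epsilon\subseteq\cl h^{2\epsilon}[\nu],\]
which gives the two equalities. If $h^\epsilon[\nu]\ne\emptyset$, mix $(o,U(o)+\epsilon)$ with a small multiple of the pair coming from an $\epsilon$-equilibrium. The inequalities become strict, so $o\in\cl h^\epsilon[\nu]$.

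Finally, a profile of the differential game has the same outcome in the game with leak $\nu$. It also has the same best response values, because the solution of its backward equation remains a solution when $Z$ is extended by zeros. Thus $h\subseteq h[\nu]$.
\end{proof}

\begin{remark}
A regular scheme never loses an equilibrium outcome, although it may create new ones. This parallels the monotonicity in information proved for repeated games in \cite{Kan}. By tightness, the theorem passes to payoff vectors and identifies the limit of the discrete set values.
\end{remark}

\subsection{A criterion for faithfulness}\label{Sec:Criterion}
We now drop regularity. For two action profiles with kernels $p=p_n(t,x,a)$ and $\hat p=p_n(t,x,\hat a)$, define the \emph{information rate}
\[J_n(t,x;a,\hat a):=\frac2\Delta\int\frac{(p-\hat p)^2}{p+\hat p}.\]
The squared Hellinger distance $\int(\sqrt p-\sqrt{\hat p})^2$ lies between $\Delta J_n/4$ and $\Delta J_n/2$. Call the pair $(a,\hat a)$ \emph{unilateral} if the profiles differ in one coordinate. The main result of this work is the following.

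\begin{theorem}\label{Thm:Criterion}
Let the scheme be locally consistent.
\begin{enumerate}
\item Suppose that $J_n$ converges uniformly to a finite continuous function $J$. Then
\begin{equation}\label{Eq:CR}
J(t,x;a,\hat a)\ge|\theta(t,x,a)-\theta(t,x,\hat a)|^2.
\end{equation}
The scheme is faithful if, and only if, equality holds for all $(t,x)$ and all unilateral pairs.
\item Suppose that $A$ is finite and that, for some unilateral pair, $J_n\to\infty$ uniformly on a nonempty open set of $(t,x)$. Then the scheme is not faithful.
\end{enumerate}
\end{theorem}
The proof of necessity adapts the informativeness principle of \cite{H79}: with more information, the same incentives can be given with less risk.
\begin{proof}
\emph{Step 1: the inequality.} Choose $\rho_n\to0$ so slowly that $\E_a[|y|^2;|y|>\rho_n]=o(\Delta\rho_n)$, and put $\chi:=\sigma^{-1}y\one_{\{|y|\le\rho_n\}}$. Then
\[\sup|\chi|\to0,\qquad\E_a\chi=\Delta\theta(a)+o(\Delta),\qquad\E_a\chi\chi^\top=\Delta\,\Id+o(\Delta).\]
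Given $a$ and $\hat a$, let
\[\bar p:=\tfrac12(p+\hat p),\qquad s:=(p-\hat p)/\bar p\in[-2,2],\qquad s_0:=(\theta(a)-\theta(\hat a))\cdot\chi.\]
We have $\int s^2\,d\bar p=\Delta J_n$. Both $\int ss_0\,d\bar p$ and $\int s_0^2\,d\bar p$ equal $\Delta|\theta(a)-\theta(\hat a)|^2+o(\Delta)$. Therefore
\begin{equation}\label{Eq:Pythagoras}
\int(s-s_0)^2\,d\bar p=\Delta\big(J_n-|\theta(a)-\theta(\hat a)|^2\big)+o(\Delta),
\end{equation}
which proves \eqref{Eq:CR}.

\emph{Step 2: sufficiency.} Assume equality for a pair. By \eqref{Eq:Pythagoras} and $\sup|s_0|\to0$, the functions $s-s_0$, $s^2$ and $ss_0$ are all $o(\sqrt\Delta)$ in $L^2(\bar p)$. Expanding the square roots of $p=(1+s/2)\bar p$ and $\hat p=(1-s/2)\bar p$ gives
\begin{equation}\label{Eq:Sqrt}
\sqrt{p_n(\hat a)}=\big(1+\tfrac12(\theta(\hat a)-\theta(a))\cdot\chi\big)\sqrt{p_n(a)}+o(\sqrt\Delta)\quad\text{in }L^2.
\end{equation}
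Any two profiles are joined by at most $|I|$ unilateral changes, and $|\chi|^2$ is $o(\sqrt\Delta)$ in $L^2(p_n(a))$. So \eqref{Eq:Sqrt} holds uniformly for all pairs. Fix $a^0\in A$ and define
\[\pi:=\big(1-\theta(a^0)\cdot(\chi-\E_{a^0}\chi)\big)\,p_n(a^0),\qquad\eta:=\chi-\E_\pi\chi.\]
The density of $\pi$ with respect to $p_n(a^0)$ tends to $1$ uniformly, and $\E_\pi\chi=o(\Delta)$. This gives \eqref{Eq:R1} and \eqref{Eq:R2} with $m=d$, and \eqref{Eq:Sqrt} gives \eqref{Eq:R3}. By Theorem~\ref{Thm:Limit} the scheme is faithful.

\emph{Step 3: a cheap test.} Now let $\bar a$ and $(\hat c,\bar a_{-i})$ be a unilateral pair for which \eqref{Eq:CR} is strict at some point, or to which (2) applies. For $c\in A_i$ write $\E_c$ for $\E_{(c,\bar a_{-i})}$, and put
\[\vartheta(t,x,a):=|\theta(t,x,a)-\theta(t,x,\hat c,a_{-i})|.\]
We construct a closed ball $O\subset(0,T)\times\R^d$, constants $\delta>0$ and $\beta<1$, and a continuous function $u\le1$ on $A_i$ with $u(\hat c)=1$. For large $n$ we also construct Borel actions $c_n(t,x)$ with $u(c_n)=0$ and uniformly bounded statistics $S=S_n(t,x,y)$. Uniformly on $O$ and over $c\in A_i$, these will satisfy
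\begin{equation}\label{Eq:Test}
\E_{c_n}S=0,\qquad\Delta u(c)+\E_cS\le o(\Delta),\qquad\E_{c_n}S^2\le\frac{\beta\Delta}{(\vartheta(c_n,\bar a_{-i})+\delta)^2}.
\end{equation}

In case (1), take $c_n:=\bar a_i$ and write $\vartheta=\vartheta(\bar a)$. By continuity we can choose $O,\delta,\beta$ with $2/(J+\vartheta^2)<\beta/(\vartheta+\delta)^2$ on $O$. For the given pair let $S^*:=(s+s_0)/2$. By Step 1,
\[G:=\E_{\bar a_i}S^*-\E_{\hat c}S^*=\tfrac\Delta2(J+\vartheta^2)+o(\Delta).\]
Next, $\E_{\bar a_i}[s_0(s-s_0)]=\int s_0(s-s_0)(1+s/2)\,d\bar p=o(\Delta)$. Since $p\le2\bar p$, \eqref{Eq:Pythagoras} gives
\[\E_{\bar a_i}(S^*)^2\le\Delta\vartheta^2+\tfrac\Delta2(J-\vartheta^2)+o(\Delta)=G+o(\Delta).\]
So $S:=\Delta(S^*-\E_{\bar a_i}S^*)/G$ is bounded, satisfies the first and third conditions of \eqref{Eq:Test}, and has $\E_{\hat c}S=-\Delta$.

Because $S$ and $J_n$ are bounded on $O$, the Hellinger bound gives $\E_cS^2\le2\E_{\bar a_i}S^2+O(\Delta)=O(\Delta)$ for all $c$. By the Cauchy--Schwarz inequality,
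\[|\E_cS-\E_{\tilde c}S|\le C\Delta\varrho(c,\tilde c)+o(\Delta),\qquad\varrho(c,\tilde c):=\max_O\sqrt{J(\cdot\,;(c,\bar a_{-i}),(\tilde c,\bar a_{-i}))}.\]
Enlarge $C$ so that $C\varrho(\bar a_i,\hat c)\ge1$. Then $u(c):=\max\{-C\varrho(c,\bar a_i),\,1-C\varrho(c,\hat c)\}$ has the required properties.

In case (2), take $O$ inside the given open set and $u:=\one_{\{\hat c\}}$. Let $l_c\le|A_i|$ be the density of $p_n(c,\bar a_{-i})$ with respect to the average of these kernels over $c$, and use the $L^2$ norm of that average. Let $c_n$ maximize $\|l_c-l_{\hat c}\|$, with maximum $D_n$. Then $\|l_c-1\|\le2D_n$ for all $c$, so the Hellinger distances between these kernels are at most $4D_n$. Hence $D_n^2/\Delta\to\infty$. Let $S$ be $\Delta(l_{c_n}-l_{\hat c})/D_n^2$, centered under $c_n$. Then $\E_{\hat c}S=-\Delta$ and $\E_{c_n}S^2=o(\Delta)$, and the Cauchy--Schwarz inequality gives $\E_cS\le0$ for all $c$. So \eqref{Eq:Test} holds with $\delta=1$ and $\beta=\frac12$.

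\emph{Step 4: an equilibrium of the scheme.} Choose $T_1<T$ with $O\subset(0,T_1)\times\R^d$. Let $\varphi\ge0$ be a nonzero continuous function supported in $O$, and let $\psi$ be a continuous probability density with compact support in $(T_1,T)$. Pick a player $j\ne i$, an action $\tilde a_j\ne\bar a_j$, and a continuous $\iota:A_j\to[0,1]$ with $\iota(\bar a_j)=1$ and $\iota(\tilde a_j)=0$. Fix $K>1+\sup|\varphi S|$, the supremum being also over large $n$, and let
\[f_i(t,x,a):=\varphi(t,x)\iota(a_j)u(a_i)+K\psi(t)(2\iota(a_j)-1).\]
All other payoff functions are zero. Define
\[\Pi:=\int_0^Tf_i(t,X_t,\alpha_t)\,dt,\qquad w(t,x,a):=\frac{\varphi(t,x)\iota(a_j)(1-u(a_i))}{\vartheta(t,x,a)+\delta},\qquad Q:=\int_0^Tw(t,X_t,\alpha_t)^2\,dt.\]
Both $\Var\Pi$ and $\E Q$ are continuous functions of the outcome.

In the $n$th game keep the account $R_k:=\sum_{l<k}\varphi(t_l,X_l)S(t_l,X_l,X_{l+1}-X_l)$. Let $\tau$ be the first $k$ with $|R_k|>1$ or $t_k\ge T_1$. Before $\tau$, play $(c_n,\bar a_{-i})$, with $c_n:=\bar a_i$ outside $O$. From $\tau$ until time $T_1$, player $j$ plays $\tilde a_j$. Afterwards $j$ switches between $\bar a_j$ and $\tilde a_j$ so that the second term of $f_i$ integrates to $R_\tau+O(\Delta)$. The remaining actions are arbitrary.

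Any strategy $\gamma$ of player $i$ earns
\[\E\sum_{k<\tau}\varphi(t_k,X_k)\big(\Delta u(\gamma_k)+\E_{\gamma_k}S\big)+o(1).\]
By \eqref{Eq:Test} this is at most $o(1)$, and every summand vanishes under the prescribed strategy. The other players are indifferent. So these profiles are $o(1)$-equilibria. Their outcomes are tight by local consistency, and any limit point $o$ lies in $\lim_{\epsilon\searrow0}\limsup_nh_n^\epsilon$. The account is a martingale, and $\Pi=R_\tau+o(1)$. The last condition of \eqref{Eq:Test} therefore gives
\begin{equation}\label{Eq:LowVar}
\Var\Pi\le\beta\,\E Q\quad\text{under }o.
\end{equation}

We also have $\E Q>0$ under $o$. Otherwise $\E R_\tau^2\to0$ along the subsequence, so the probability that $|R_\tau|>1$ tends to zero. The chain run without stopping would then satisfy $\E\int\varphi^2\,dt\to0$. But any limit of that chain is an It\^o process with volatility $\sigma$ and bounded drift. By Girsanov's theorem and the support theorem \cite{SV}, it visits $\{\varphi>0\}$ with positive probability, which is a contradiction.

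\emph{Step 5: the outcome $o$ is not in $h$.} Let $\alpha$ be an $\epsilon$-equilibrium of the differential game. Let $(\cY,Z)$ solve the backward equation for the best response of player $i$, and put
\[k:=\max_c\,(f_i+Z\cdot\theta)(c,\alpha_{-i})-(f_i+Z\cdot\theta)(\alpha)\ge0.\]
With $B:=Y-\int\theta(\alpha)\,dt$, which is a $\PP^\alpha$-Brownian motion,
\[\Pi+\int_0^Tk\,dt=V_i(\alpha)+\int_0^TZ\cdot dB.\]
Since $\cY$ and $f_i$ are bounded, localization gives $\E^\alpha[\int_t^Tk\,ds\mid\cF_t]\le C$ and $\E^\alpha\int_0^Tk\,dt=V_i-U_i<\epsilon$. It follows that $\E^\alpha(\int_0^Tk\,dt)^2\le2C\epsilon$.

Taking $c=\hat c$ in the maximum shows that $k\ge w(\vartheta+\delta)-|Z|\vartheta$. Hence $(w-|Z|)^+\le\min\{\sup w,\,k/\delta\}$. With norms taken in $L^2(dt\otimes d\PP^\alpha)$, the It\^o isometry now yields
\[\sqrt{\E^\alpha Q}=\|w\|\le\|Z\|+O(\sqrt\epsilon)\le\sqrt{\Var\Pi}+O(\sqrt\epsilon),\]
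where the constants do not depend on $\alpha$. So every outcome in $h$ satisfies $\Var\Pi\ge\E Q$. By \eqref{Eq:LowVar} and $\E Q>0$, the outcome $o$ does not. The scheme is not faithful.
\end{proof}

\subsection{Standard schemes}\label{Sec:Schemes}
An \emph{Euler scheme} has increments $y=\Delta b+\sqrt\Delta\,\sigma\xi$, with $\xi$ centered and of identity covariance. The Euler--Maruyama scheme takes $\xi$ standard normal.

For the two explicit finite difference schemes \cite{KD}, let $\sigma=\diag(\sigma_1,\dots,\sigma_d)$. Take meshes $\kappa=\kappa_n\to0$ with $\lambda_n:=\Delta/\kappa^2\to\lambda\ge0$, under the strict stability condition $\lambda\sup\sum_j\sigma_j^2<1$. The chain moves by $\pm\kappa e_j$ with probability
\[\tfrac12\lambda_n(\sigma_j^2\pm\kappa b_j)\quad\text{(central)},\qquad\qquad\lambda_n(\tfrac12\sigma_j^2+\kappa b_j^\pm)\quad\text{(upwind)},\]
and otherwise stays put. All of these schemes are locally consistent.

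\begin{corollary}\label{Cor:Schemes}
\begin{enumerate}
\item The Euler--Maruyama and central difference schemes are faithful.
\item The upwind scheme is regular with leak
\[\nu=\Sigma^{1/2}(|b_1|,\dots,|b_d|)^\top,\qquad\Sigma:=\diag(\sigma_j^{-2})+\frac{\lambda}{1-\lambda\sum_j\sigma_j^2}\,\one\one^\top.\]
It is faithful if, and only if, no $|b_j(t,x,a)|$ depends on $a$.
\item If $A$ is finite and $b$ depends on $a$, the Euler scheme with $\xi$ uniform on $\{-1,1\}^d$ is not faithful.
\end{enumerate}
\end{corollary}
\begin{proof}
For two Gaussian laws with covariance $\Delta\sigma\sigma^\top$ and means $\Delta b(a)$ and $\Delta b(\hat a)$, a Taylor expansion gives $J_n\to|\theta(a)-\theta(\hat a)|^2$ uniformly.

For the finite difference schemes, let $\pi$ be the kernel with $b=0$ and let $\eta':=\sigma^{-1}y$. The central kernel is $(1+\theta\cdot\eta')\pi$, so $J_n$ has the same limit. This proves (1), by Theorem~\ref{Thm:Criterion}. The upwind kernel is $(1+\theta\cdot\eta'+\sum_j|b_j|\zeta_j)\pi$, where
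\[\zeta_j:=\kappa\Big(\frac{\one_{\{y_j\ne0\}}}{\sigma_j^2}-\frac{\lambda_n\one_{\{y=0\}}}{1-\lambda_n\sum_l\sigma_l^2}\Big).\]
Under $\pi$, the vector $\zeta$ is centered and uncorrelated with $\eta'$. Its covariance is $\Delta\Sigma_n$, where $\Sigma_n$ is $\Sigma$ with $\lambda_n$ in place of $\lambda$. Thus $\eta:=(\eta',\Sigma_n^{-1/2}\zeta)$ satisfies Definition~\ref{Defn:Regular}, and
\[J_n\to|\theta(a)-\theta(\hat a)|^2+|\nu(a)-\nu(\hat a)|^2\]
uniformly. Since $\Sigma$ is invertible, Theorem~\ref{Thm:Criterion} gives (2).

For (3), some unilateral pair has distinct drifts on an open set. For large $n$ the two kernels have disjoint supports there, so $J_n=4/\Delta$.
\end{proof}

\begin{remark}
If $d=1$ and $b\ge0$, the upwind scheme has $1+(1-\lambda\sigma^2)^{-1}$ times the information rate of the diffusion. This factor is at least $2$, even when the time step is negligible compared with $\kappa^2$.
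\end{remark}

\begin{remark}
Every leak occurs, and matching more moments does not prevent it. Given $\nu$ and $N\ge2$, choose a smooth compactly supported $\Psi:\R^d\to\R^{m-d}$ whose components are orthonormal for the standard normal law and orthogonal to all polynomials of degree at most $N$. In the Euler formula, give $\xi$ the density $1+\sqrt\Delta\,\nu\cdot\Psi$ with respect to that law. The increments have the same moments up to order $N$ as those of Euler--Maruyama. The scheme is nevertheless regular with leak $\nu$. To see this, take $\pi$ to be the centered normal law with covariance $\Delta\sigma\sigma^\top$, put $z:=\sigma^{-1}y/\sqrt\Delta$, and let $\eta:=\sqrt\Delta\,(z\one_{\{|z|\le\Delta^{-1/4}\}},\Psi(z))$.
\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
A discretization of a game specifies both the dynamics and what the players can learn about one another. Local consistency controls only the first. For games with controlled drift, and schemes with a finite continuous limiting information rate, the double limit of \cite{F} recovers the equilibrium outcomes for all payoffs exactly when the scheme reveals no more than the diffusion does. For a regular scheme, any excess appears in the limit as an explicit public signal.

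These results concern history-dependent strategies. We make no claim about Markov perfect equilibria. Nor do we claim that every equilibrium outcome is a limit of \emph{exact} discrete equilibria. Two further problems remain. The first is to identify the limit set when the excess information arrives through rare events or at an infinite rate. The second is to treat controlled volatility, where the diffusion itself reveals part of the action profile exactly.

\appendix
\section{Probabilistic background}\label{Sec:Background}
This appendix states three standard results in the form used above.

\begin{lemma}\label{Lemma:Hellinger}
Suppose that the transition laws of two $n$-step processes with the same initial state satisfy $\int(\sqrt p-\sqrt{\hat p})^2\le c/n$ after every history, where $c\le1$. Then their path laws are within $\sqrt c$ in total variation.
\end{lemma}
\begin{proof}
Each step has affinity $\int\sqrt{p\hat p}\ge1-c/(2n)$. Integrating out the steps in reverse order shows that the path laws have affinity at least $1-c/2$. Their Hellinger distance is thus at most $\sqrt c$, and it dominates the total variation distance.
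\end{proof}

\begin{lemma}\label{Lemma:Weak}
For each $n$, let $(\eta_k)_{k\le n}$ be martingale differences in $\R^m$. Assume either that they are Brownian increments over steps of length $\Delta$, or that $\sup|\eta_k|\to0$ and the conditional covariances are $\Delta\,\Id+o(\Delta)$ uniformly. Let $(\ell_k)$ be adapted, with values in a fixed finite set $L$. Let $X^n$ be adapted, and suppose that $X^n_k-x_0-\sum_{j<k}\sigma(t_j,X^n_j)\eta'_{j+1}\to0$ in probability, uniformly in $k$. Interpolate linearly $X^n$ and
\[B^{n,\ell}_k:=\sum_{j<k}\one_{\{\ell_j=\ell\}}\eta_{j+1},\qquad\Lambda^{n,\ell}_k:=\sum_{j<k}\one_{\{\ell_j=\ell\}}\Delta.\]
\begin{enumerate}
\item The sequence $(X^n,B^n,\Lambda^n)$ is tight. In any limit $(X,B,\Lambda)$, the $B^\ell$ are mutually orthogonal continuous martingales for the joint filtration, $\langle B^\ell\rangle=\Lambda^\ell\,\Id$, and $dX=\sigma(t,X)\sum_\ell d(B^\ell)'$.
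\item For bounded continuous $F$, the discrete integrals of $F(t_k,X^n_k)$ against $B^{n,\ell}$ and $\Lambda^{n,\ell}$ converge jointly, as processes, to $\int F\,dB^\ell$ and $\int F\,d\Lambda^\ell$.
\item If $\sup|\eta_k|\to0$ and $(\mu_k)$ is adapted and uniformly bounded, then $\prod_k(1+\mu_k\cdot\eta_{k+1})$ is bounded in $L^2$. Its logarithm differs from $\sum_k\mu_k\cdot\eta_{k+1}-\frac12\sum_k\Delta|\mu_k|^2$ by a term that vanishes in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
The predictable brackets are uniformly Lipschitz on the grid and the jumps vanish, which gives tightness with continuous limits. Fourth moments are bounded, so the martingale identities pass to the limit \cite[Sections VI.4 and IX.1]{JS}. The convergence of the integrals, and with it the equation for $X$, is \cite[Theorem 2.2]{KP}. In (3), each factor has conditional second moment $1+O(\Delta)$. The expansion follows from Taylor's formula, since the compensated sum of the $(\mu_k\cdot\eta_{k+1})^2$ has variance $O(\sup|\eta_k|^2)$.
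\end{proof}

\begin{theorem}\label{Thm:BSDE}
Let $W$ be a Brownian motion in a filtration satisfying the usual conditions, and let $\xi$ be bounded and $\cF_T$-measurable. Let $F_t(c)$ and $G_t(c)$ be bounded, predictable, and continuous in a parameter $c$ from a compact metric space. Then the equation
\[\cY_t=\xi+\int_t^T\max_c\{F_s(c)+Z_s\cdot G_s(c)\}\,ds-\int_t^TZ_s\cdot dW_s-(M_T-M_t)\]
has a unique square integrable solution $(\cY,Z,M-M_0)$ in which $M$ is a martingale orthogonal to $W$. Moreover, $\cY_t$ is the essential supremum over predictable $\gamma$ of the $\cF_t$-conditional expectation of $\xi+\int_t^TF_s(\gamma_s)\,ds$ under the density $\cE(\int G(\gamma)\cdot dW)_T$. In a Brownian filtration $M$ is constant.
\end{theorem}
\begin{proof}
The driver is Lipschitz in $Z$, so existence and uniqueness are given in \cite[Section 5.1]{EPQ}. The martingale $M$ remains a martingale under each of these densities. Girsanov's theorem then shows that $\cY_t$ dominates each conditional expectation, with equality for a measurable selection of maximizers.
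\end{proof}

\end{document}
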